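# Sampled penalty method with inertial effects near a manifold of minima: an exact convergence condition and a first-moment edge of stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a smooth function over the common minima of finitely many smooth functions on $\mathbb R^d$. These minima are assumed to form a manifold, off which the average of the functions grows quadratically. We use the inertial gradient penalty method of Boţ, Csetnek and Nimana, with one randomly sampled constraint function per iteration and an arbitrary constant step for the penalty term. Let $\kappa$ be the order at which the moments of the linearized iteration cease to decay.

Take nondecreasing penalty parameters $\beta_n\to+\infty$ with bounded increments, and a nondegenerate local solution that satisfies an explicit genericity condition and has $\kappa\in(0,+\infty)\setminus\{1\}$. If $\sum_n\beta_n^{-\kappa}<+\infty$, runs started nearby and late enough in the schedule converge to this solution with probability close to one. Otherwise every run converges to it with probability zero.

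For a constant penalty parameter tending to infinity, the iterates follow the constrained gradient flow as long as $\kappa>1$. If the flow crosses $\kappa=1$ transversally at a generic point, they leave the manifold by more than a small $\varepsilon$, within a short time $\delta$, with probability at least of order $\min\{1,\sqrt\delta/\varepsilon\}$. This order is exact under a self-stabilization condition.

**Key Words.** penalization, inertial algorithm, stochastic gradient method, moment Lyapunov exponent, edge of stability

**AMS subject classification.** 37H15, 65K05, 90C15, 90C30

## 1 Introduction and preliminaries

Let $f:\mathbb R^d\to\mathbb R$ and $g_1,\dots,g_m:\mathbb R^d\to[0,+\infty)$ be smooth, not necessarily convex, and suppose that the $g_i$ have a common zero. We are concerned with the problem

$$\min_{x\in M}f(x),\qquad M:=\operatorname{argmin}g,\qquad g:=\frac1m\sum_{i=1}^mg_i.\tag{1}$$

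In learning problems $g_i$ is the loss on one sample or minibatch, $M$ is the set of models that fit the data, and $f$ is a regularizer.

Building on Attouch and Czarnecki [2] and Peypouquet [18], Boţ, Csetnek and Nimana [7] solved the convex case of (1) by an inertial gradient method applied to $f+\beta_ng$ with step sizes $\lambda_n$. Their theorem has two main hypotheses. The product $\lambda_n\beta_n$ must be small enough, and a series involving the Fenchel conjugate of $g$ must converge. When $\lambda_n\beta_n$ is constant and $g$ grows quadratically, the second hypothesis amounts to

$$\sum_{n=1}^\infty\beta_n^{-2}<+\infty.\tag{2}$$

Accelerated variants are treated in [6], and stochastic penalty schemes in [15, 17].

For large $m$ it is natural to evaluate only one $g_i$ per iteration. We ask what the two hypotheses must then be replaced by.

**Algorithm 1** *Initialization: Choose $\alpha\in[0,1)$, positive sequences $\{\lambda_n\}_{n=1}^\infty$ and $\{\beta_n\}_{n=1}^\infty$ with constant product $\lambda_n\beta_n=\gamma$, and $x_0,x_1\in\mathbb R^d$.*

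*Iterative step: For $n\ge1$, draw $i_n$ uniformly from $\{1,\dots,m\}$, independently of the past, and set*

$$x_{n+1}:=x_n+\alpha(x_n-x_{n-1})-\lambda_n\nabla f(x_n)-\lambda_n\beta_n\nabla g_{i_n}(x_n).$$

No bound is imposed on $\gamma$. For $f=\frac12\|\cdot\|^2$ this is stochastic gradient descent with learning rate $\gamma$, momentum $\alpha$ and weight decay $\lambda_n$.

The question is therefore tied to the *edge of stability*. When full gradient descent reaches the limit of its linear stability, it is observed to follow a gradient flow constrained to the stable region, called the central flow [9, 10]. Berthier [5] derives this flow formally for objectives of the penalty form $g+\beta^{-1}f$; see also the averaging results in [3]. Damian, Nichani and Lee [10, Section 8.4] ask which notion of stability is the correct one for stochastic gradients. Candidates include stability in mean square [21], stability of higher moments [16], and an empirical batch criterion [1]. For $f=0$ and $\alpha=0$, Chemnitz and Engel [8] proved that the sign of the almost sure Lyapunov exponent decides which regular minima can be approached. We show that the answer changes as soon as an outer objective moves the iterates along $M$.

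We assume throughout that $M$ is a smooth manifold with tangent spaces $T_y=\ker\nabla^2g(y)$. Let $N_y:=T_y^\perp$, and let $P_y$ and $P_y^\perp$ be the orthogonal projections onto $T_y$ and $N_y$. The operators $H_i(y):=\gamma\nabla^2g_i(y)$ are positive semidefinite and vanish on $T_y$. Put $E_y:=N_y\times N_y$ if $\alpha>0$, and $E_y:=N_y\times\{0\}$ if $\alpha=0$. The linearization of the algorithm in the normal directions is given by the operators

$$A_i(y)(z,z'):=\big((1+\alpha)z-H_i(y)z-\sqrt\alpha\,z',\ \sqrt\alpha\,z\big)$$

on $E_y$. For $s>0$ define

$$\Lambda_y(s):=\lim_{n\to+\infty}\frac1n\log\mathbb E\|A_{i_n}(y)\cdots A_{i_1}(y)\|^s,\qquad\kappa(y):=\sup\{s>0:\Lambda_y(s)<0\},$$

with $\sup\emptyset:=0$.

By submultiplicativity the limit exists and is an infimum, so it is upper semicontinuous in $y$. The function $\Lambda_y$ is either identically $-\infty$ or finite and convex, and $\Lambda_y(s)/s$ is nondecreasing. Consequently, if $0<\kappa(y)<+\infty$, then $\Lambda_y(s)$ has the sign of $s-\kappa(y)$. Exponential stability in mean square means $\kappa>2$, and exponential stability of the first moment means $\kappa>1$.

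Our first result, Theorem 10, concerns nondecreasing parameters $\beta_n\to+\infty$ with bounded increments. Let $p$ be a nondegenerate local solution that is generic in the sense of Definition 3, with $\kappa(p)\in(0,+\infty)\setminus\{1\}$. Then the two hypotheses of [7] merge into the single condition

$$\sum_{n=1}^\infty\beta_n^{-\kappa(p)}<+\infty,\tag{3}$$

which is necessary and sufficient for local convergence to $p$ with positive probability. For linear equality constraints and strongly convex $f$ with Lipschitz gradient, this becomes a global zero-one law (Corollary 11).

Our second result, Theorem 14, concerns a large constant penalty parameter. The iterates follow the gradient flow of $f$ on $M$ while $\kappa>1$, so the loss of mean square stability has no effect in the limit. At a generic transversal crossing of $\kappa=1$ there are spikes whose size does not tend to zero as the penalty grows. Beyond that point no curve in $M$, and in particular no central flow, approximates the iterates uniformly.

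Several ingredients are known. The number $\kappa$ is the tail index of Kesten [14] and Goldie [11] for affine random recursions. It was used in [12, 13] to explain the heavy tails of stationary stochastic gradient iterations. Rare bursts away from a perturbed invariant manifold are known in physics as bubbling [20]. Homogeneous Lyapunov functions attached to moment exponents appear in [4, 8], and the invariant norm in Lemma 8 is due to Protasov [19]. The additional difficulty here is feedback: the bursts move the iterates along $M$ and thereby change $\kappa$. We control this effect at the critical exponent itself.

## 2 Convergence analysis

The following hypotheses are in force for the rest of the paper.

**Assumption 2**

*(I) The function $f$ is of class $C^2$, and the $g_i\ge0$ are of class $C^\infty$. The set $M=\{g=0\}$ is a nonempty smooth submanifold whose tangent space at each $y\in M$ is $\ker\nabla^2g(y)$.*

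*(II) There exists $K>0$ such that $0\le\beta_{n+1}-\beta_n\le K$ for all $n\ge1$.*

Bounded increments are also required in [7]. Condition (II) implies

$$0\le\lambda_n-\lambda_{n+1}\le K\lambda_n^2/\gamma\qquad\text{and}\qquad\sum_n\lambda_n=+\infty.$$

We write

$$F(y):=-\frac1{1-\alpha}P_y\nabla f(y),\qquad y\in M.$$

A *nondegenerate local solution* is a point $p\in M$ with $F(p)=0$ at which the Hessian of $f|_M$ is positive definite.

**Definition 3** *A point $p\in M$ is called generic if*

*(a) the operators $H_i(p)$ have no common invariant subspace in $N_p$ other than $\{0\}$ and $N_p$;*

*(b) no vector $z$ satisfies $H_i(p)z=P_p^\perp\nabla f(p)$ for all $i$.*

**Remark 4** The generic points form an open subset of $M$. For (a) this follows from the compactness of Grassmannians. For (b), the average of the $H_i(p)$ is invertible on $N_p$, so there is only one candidate $z\in N_p$, and it depends continuously on $p$. In particular, (b) implies that the $H_i(p)$ are not all equal.

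For example, let $m\ge2$ and $g_i=\frac12c_i^2$, with linearly independent gradients $\nabla c_i(p)$. Then (a) says that these gradients cannot be split into two nonempty mutually orthogonal groups, and (b) says that $P_p^\perp\nabla f(p)\ne0$.

Fix $p\in M$, and omit it from $H_i$, $A_i$, $E$, $\Lambda$ and $\kappa$. Let $\pi$ be the nearest point projection onto $M$, which is smooth on a neighborhood of $M$. Set

$$Y_n:=\pi\Big(\frac{x_n-\alpha x_{n-1}}{1-\alpha}\Big),\qquad r_n:=\operatorname{dist}(x_n,M)+\alpha\|x_n-x_{n-1}\|+\lambda_n,$$

$$d_n:=\|Y_n-p\|,\qquad\rho_n:=d_n+r_n,$$

with $d_n:=+\infty$ if $Y_n$ is undefined. The deviation from $Y_n$ is recorded by

$$w_n=(z_n,z_n'):=\big(P_p^\perp(x_n-Y_n),\ \sqrt\alpha\,P_p^\perp(x_{n-1}-Y_n)\big)\in E,\qquad\theta_n:=P_p(x_n-Y_n).$$

We also put $\zeta_n:=(w_n,\theta_n)$, $u_n:=(w_n,\theta_n,\lambda_n)$ and $e:=(P_p^\perp\nabla f(p),0)\in E$.

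The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $f$, the $g_i$, $\alpha$, $\gamma$, $K$, $p$ and the exponents in use. A statement holds *near $p$* if it holds whenever $\rho_n\le\bar\rho$, where $\bar\rho>0$ is a small constant that we decrease finitely many times.

For an adapted sequence $\{U_n\}$ we write

$$\mathcal DU_n:=\mathbb E[U_{n+1}\mid i_1,\dots,i_{n-1}]-U_n.$$

We shall often use Dynkin's formula $\mathbb EU_\tau-\mathbb EU_\sigma=\mathbb E\sum_{\sigma\le n<\tau}\mathcal DU_n$ for bounded stopping times $\sigma\le\tau$. Unbounded stopping times are handled by truncation.

We begin by describing one step in these coordinates.

**Lemma 5** *Near $p$ we have $cr_n\le\|u_n\|\le Cr_n$, $r_{n+1}\le Cr_n$, $\rho_{n+1}\le C\rho_n$, and*

$$Y_{n+1}=Y_n+\lambda_nF(Y_n)-\frac{\gamma}{2(1-\alpha)}P_{Y_n}\nabla^3g_{i_n}(Y_n)[x_n-Y_n,x_n-Y_n]+O(r_n^3+\lambda_nr_n).\tag{4}$$

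*In particular,*

$$Y_{n+1}=Y_n+\lambda_nF(Y_n)+O(r_n^2).\tag{5}$$

*Moreover,*

$$u_{n+1}=\big(A_{i_n}w_n-\lambda_ne,\ \alpha(\theta_n-\lambda_nF(p)),\ \lambda_n\big)+O(\rho_nr_n).\tag{6}$$

**Proof.** Put $\tilde x_n:=(x_n-\alpha x_{n-1})/(1-\alpha)$, $\xi:=x_n-Y_n$ and $\xi':=x_{n-1}-Y_n$. Since

$$\operatorname{dist}(x_n,M)\le\|\xi\|\le\operatorname{dist}(x_n,M)+2\|x_n-\tilde x_n\|,$$

the number $r_n$ is comparable to $\|\xi\|+\alpha\|\xi'\|+\lambda_n$. The vector $\xi-\alpha\xi'$ belongs to $N_{Y_n}$, so

$$\alpha P_p\xi'=\theta_n+O(\rho_nr_n).\tag{7}$$

Hence $r_n$ is also comparable to $\|u_n\|$. The bound $r_{n+1}\le Cr_n$ follows from the iteration, because $\nabla g_i$ vanishes on $M$.

The iteration can be written as

$$\tilde x_{n+1}=\tilde x_n-\frac{\lambda_n\nabla f(x_n)+\gamma\nabla g_{i_n}(x_n)}{1-\alpha}.$$

Decompose $\tilde x_{n+1}-Y_n=v+v'$ with $v\in T_{Y_n}$ and $v'\in N_{Y_n}$. Then $v'=O(r_n)$. Both $\tilde x_n-Y_n$ and $\nabla^2g_{i_n}(Y_n)\xi$ are normal at $Y_n$, so Taylor's formula shows that $Y_n+v$ equals the right-hand side of (4). Since $\pi(Y_n+v')=Y_n$ and $D\pi(Y_n)=P_{Y_n}$, we have

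$$Y_{n+1}=Y_n+v+O\big((\|v\|+\|v'\|)\|v\|\big).$$

As $v=O(\lambda_n+r_n^2)$, this proves (4), (5) and $\rho_{n+1}\le C\rho_n$.

From (5) we obtain

$$x_{n+1}-Y_{n+1}=(1+\alpha)\xi-\alpha\xi'-H_{i_n}\xi-\lambda_n\nabla f(p)-\lambda_nF(p)+O(\rho_nr_n),$$

$$x_n-Y_{n+1}=\xi-\lambda_nF(p)+O(\rho_nr_n).$$

To get (6), apply $P_p^\perp$ and $P_p$, and use (7) together with $\lambda_{n+1}-\lambda_n=O(\lambda_n^2)$. ■

It is useful to regard the step size as a coordinate. On $E\times\mathbb R$ define the linear operators

$$\tilde A_i(w,\lambda):=(A_iw-\lambda e,\lambda),$$

and identify $E$ with $E\times\{0\}$. Let $\Pi_k:=A_{i_k}\cdots A_{i_1}$ and $\tilde\Pi_k:=\tilde A_{i_k}\cdots\tilde A_{i_1}$. Put $J:=\dim E+1$.

**Lemma 6** *Let $p$ be generic.*

*(i) The operators $A_i$ have no common invariant subspace other than $\{0\}$ and $E$.*

*(ii) If $\Lambda(s)>0$, then for every $R>0$ there exists $k$ such that*

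$$\sum_{j=0}^J\mathbb E\|\tilde\Pi_{k+j}v\|^s\ge R\|v\|^s\qquad\forall v\in E\times\mathbb R.$$

**Proof.** (i) For $\alpha=0$ this is condition (a). Let $\alpha>0$, and let $L\ne\{0\}$ be an invariant subspace. Each $A_i$ is invertible, and $A_i+\alpha A_i^{-1}$ acts as $(1+\alpha)I-H_i$ on both components. Hence the subspaces

$$L_0:=\{z:(z,0)\in L\},\qquad L_1:=\{z:(z,z')\in L\text{ for some }z'\}$$

are invariant under all $H_i$. Since $A_i(0,z')=(-\sqrt\alpha z',0)$, we have $L_1\ne\{0\}$, and thus $L_1=N_p$.

Choose $i,j$ with $H_i\ne H_j$. Then $(A_i-A_j)L=(H_j-H_i)N_p\times\{0\}$ is nonzero, so $L_0=N_p$. Applying $A_i$ to $N_p\times\{0\}$ gives $L=E$.

(ii) Suppose that $v=((z,z'),\lambda)$ is fixed by every $\tilde A_i$. Then $z'=\sqrt\alpha z$ and $H_iz=-\lambda P_p^\perp\nabla f(p)$ for all $i$. Condition (b) gives $\lambda=0$, and then $z=0$. Thus, for $v\ne0$, at least one of the vectors $(\tilde A_i-I)v\in E$ is nonzero.

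By (i), the images of that vector under the products $B$ of at most $\dim E$ of the operators $A_j$, including the empty product, span $E$. Compactness of unit spheres now gives

$$\|\Pi\|\,\|v\|\le C\max_{B,i}\|\Pi B(\tilde A_i-I)v\|$$

for all $v\in E\times\mathbb R$ and all linear operators $\Pi$ on $E$.

Take $\Pi=\Pi_k$. The operators $\tilde A_j$ and $A_j$ agree on $E$, and each word of length at most $J$ has probability at least $m^{-J}$. Therefore

$$\mathbb E\|\Pi_k\|^s\,\|v\|^s\le C\sum_{j=0}^J\mathbb E\|\tilde\Pi_{k+j}v\|^s.$$

Since $\mathbb E\|\Pi_k\|^s\to+\infty$, the claim follows. ■

The next lemma provides a Lyapunov function for each noncritical exponent. In part (ii), recall that $r_n\ge\lambda_n$, so the drift is positive even on $M$.

**Lemma 7** *Let $s>0$.*

*(i) If $\Lambda(s)<0$, there is a continuous, positively $s$-homogeneous function $V_s$ with $V_s(\zeta)\ge c\|\zeta\|^s$ such that, near $p$,*

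$$\mathcal DV_s(\zeta_n)\le-r_n^s+C\lambda_n^s.\tag{8}$$

*(ii) If $p$ is generic and $\Lambda(s)>0$, there is a continuous, positively $s$-homogeneous function $W_s$ such that, near $p$,*

$$\mathcal DW_s(u_n)\ge r_n^s.\tag{9}$$

**Proof.** By uniform continuity on balls, every continuous, positively $s$-homogeneous function $V$ satisfies, for each $\eta>0$,

$$|V(v+v')-V(v)|\le\eta\|v\|^s+C_\eta\|v'\|^s.\tag{10}$$

(i) The series $V(w,\theta):=\sum_{k\ge0}\mathbb E\|(\Pi_kw,\alpha^k\theta)\|^s$ converges uniformly on bounded sets, and

$$\frac1m\sum_iV(A_iw,\alpha\theta)=V(w,\theta)-\|(w,\theta)\|^s.\tag{11}$$

By (6) and (10),

$$\mathcal DV(\zeta_n)\le-\tfrac12\|\zeta_n\|^s+C\lambda_n^s+C\rho_n^sr_n^s.$$

Since $r_n^s\le C(\|\zeta_n\|^s+\lambda_n^s)$, a multiple of $V$ satisfies (8) when $\bar\rho$ is small.

(ii) Take $k$ from Lemma 6(ii) with $R=J+2$, and set

$$\tilde W(v):=\sum_{j=0}^J\ \sum_{l=0}^{k+j-1}\mathbb E\|\tilde\Pi_lv\|^s.$$

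Telescoping gives $\frac1m\sum_i\tilde W(\tilde A_iv)-\tilde W(v)\ge\|v\|^s$. Also, by (10),

$$\|\theta\|^s-\alpha^s\|\theta-\lambda F(p)\|^s\ge c\|\theta\|^s-C|\lambda|^s.$$

For large $K_1$, the function $W(u):=K_1\tilde W(w,\lambda)-\|\theta\|^s$ therefore has mean increment at least $c\|u\|^s$ under the linear part of (6). By (10), the remainder in (6) costs at most half of this when $\bar\rho$ is small. A multiple of $W$ satisfies (9). ■

At $s=\kappa$ there is no margin with which to absorb the remainder in (6). The sequence $Z_n$ below supplies one by combining a smaller exponent with a larger one.

**Lemma 8** *Let $p$ be generic and $1\le\kappa<+\infty$.*

*(i) There is a norm $|\cdot|_*$ on $E$ such that, near $p$,*

$$\big|\mathcal D|w_n|_*^\kappa\big|\le C\lambda_nr_n^{\kappa-1}+C\rho_nr_n^\kappa.\tag{12}$$

*(ii) For each $s\in(\kappa-1,\kappa)$ there is an adapted sequence $Z_n$ such that, near $p$,*

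$$-Cr_n^{s+1}\le Z_n\le C\rho_nr_n^s,\qquad\mathcal DZ_n\le-\rho_nr_n^s+C\lambda_n^sd_n.\tag{13}$$

**Proof.** (i) We include a construction of the invariant norm of [19]. For $t\in(0,1)$, the function $\phi_t(w):=\sum_{k\ge0}t^k\mathbb E\|\Pi_kw\|^\kappa$ is the $\kappa$-th power of a norm, and

$$\frac tm\sum_i\phi_t(A_iw)=\phi_t(w)-\|w\|^\kappa.$$

Since $\mathbb E\|\Pi_k\|^\kappa\ge1$ for all $k$, the maximum $\mu_t$ of $\phi_t$ on the unit sphere tends to $+\infty$ as $t\uparrow1$. The norms $(\phi_t/\mu_t)^{1/\kappa}$ are $1$-Lipschitz. Along a sequence $t\uparrow1$ they converge to a nonzero seminorm with

$$\frac1m\sum_i|A_iw|_*^\kappa=|w|_*^\kappa.$$

Its kernel is invariant, hence trivial by Lemma 6(i). Now (12) follows from (6) and the mean value theorem.

(ii) Set $Z_n:=d_nV_s(\zeta_n)-K_1W_{s+1}(u_n)$. Since $|d_{n+1}-d_n|\le Cr_n$, the inequalities (8) and (9) give

$$\mathcal DZ_n\le-d_nr_n^s+C\lambda_n^sd_n+(C-K_1)r_n^{s+1}.$$

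Take $K_1\ge C+1$. The bounds on $Z_n$ follow from homogeneity. ■

Near a solution we can also use the contraction along $M$.

**Lemma 9** *Let $p$ be a nondegenerate local solution with $\kappa>1$.*

*(i) For every $\ell>0$ there are an integer $j\ge2$ and an adapted sequence $U_n$ such that, near $p$,*

$$d_n\le U_n\le C\rho_n,\qquad\mathcal D(U_n^j)\le-c\lambda_nd_n^j+Cr_n^\ell.\tag{14}$$

*(ii) If $p$ is generic and $\kappa<+\infty$, there are $s\in(\kappa-1,\kappa)$ and an adapted sequence $\hat Z_n$ such that, near $p$,*

$$-Cr_n^{s+1}\le\hat Z_n\le C\rho_n,\qquad\mathcal D\hat Z_n\le-\rho_nr_n^s.\tag{15}$$

**Proof.** For $y\in M$ close to $p$ we have $\|F(y)\|\le C\|y-p\|$ and $\langle F(y),y-p\rangle\le-c\|y-p\|^2$. Thus (5) yields

$$d_{n+1}\le(1-c\lambda_n)d_n+Cr_n^2,\qquad|d_{n+1}-d_n|\le C(\lambda_nd_n+r_n^2).\tag{16}$$

(i) Choose $b\in(1,\min\{2,\kappa\})$ and an integer $j\ge2$ with $j(b-1)\ge\ell$. Put

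$$U_n:=d_n+V_b(\zeta_n),\qquad\Delta_n:=\lambda_nU_n+r_n^b.$$

By (8) and (16), we have $\mathcal DU_n\le-c\Delta_n+C\lambda_n^b$ and $|U_{n+1}-U_n|\le C\Delta_n$. Taylor's formula gives

$$\mathcal D(U_n^j)\le jU_n^{j-1}(-c\Delta_n+C\lambda_n^b)+C(U_n+\Delta_n)^{j-2}\Delta_n^2.$$

Let $R\ge1$. If $U_n\ge Rr_n^{b-1}$, then $\lambda_n^b\le\Delta_n/R$ and $\Delta_n\le2r_nU_n$. For large $R$ and small $\bar\rho$, the right-hand side is then at most $-cU_n^{j-1}\Delta_n\le-c\lambda_nd_n^j$.

If $U_n<Rr_n^{b-1}$, then $d_n$ and $U_{n+1}$ are both at most $Cr_n^{b-1}$, and (14) holds again.

(ii) Choose $s\in(\max\{1,\kappa-1\},\kappa)$. By (16) and $\lambda_{n+1}\le\lambda_n\le r_n$,

$$\mathcal D(\lambda_n^{s-1}d_n)\le-c\lambda_n^sd_n+Cr_n^{s+1}.$$

Take $\hat Z_n:=Z_n+K_1\lambda_n^{s-1}d_n-K_2W_{s+1}(u_n)$, choosing first $K_1$ and then $K_2$ large. ■

We can now prove the first main result.

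**Theorem 10** *Let Assumption 2 hold with $\beta_n\to+\infty$. Let $p$ be a generic nondegenerate local solution of (1), and suppose that $\kappa=\kappa(p)\in(0,+\infty)\setminus\{1\}$.*

*(i) If $\sum_n\beta_n^{-\kappa}<+\infty$, then*

$$\mathbb P(x_n\to p)\ge1-C\Big(\|x_0-p\|+\|x_1-p\|+\beta_1^{-1}+\sum_{n=1}^\infty\beta_n^{-\kappa}\Big),$$

*where $C$ depends only on $f$, the $g_i$, $\alpha$, $\gamma$, $K$ and $p$.*

*(ii) If $\sum_n\beta_n^{-\kappa}=+\infty$, then $\mathbb P(x_n\to p)=0$ for all $x_0,x_1\in\mathbb R^d$.*

**Proof.** We first record two estimates for the case $\kappa>1$. Since $F(p)=0$, relation (6) and the convexity of $t\mapsto t^\kappa$ give

$$\mathcal D\|\theta_n\|^\kappa\le-(1-\alpha)\|\theta_n\|^\kappa+C\rho_nr_n^\kappa.\tag{17}$$

By (8) and the monotonicity of $\lambda_n$,

$$\mathcal D\big(\lambda_nV_{\kappa-1}(\zeta_n)\big)\le-\lambda_nr_n^{\kappa-1}+C\lambda_n^\kappa.\tag{18}$$

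(i) Here $\kappa>1$, because $\sum_n\lambda_n=+\infty$. Apply Lemma 9 with $\ell=\kappa+1$, and set

$$\Psi_n:=|w_n|_*^\kappa+\|\theta_n\|^\kappa+\lambda_n^\kappa+K_1\lambda_nV_{\kappa-1}(\zeta_n)+U_n^j+\hat Z_n.$$

Choose $K_1$ so large that (18) absorbs the first term in (12). Since $s<\kappa<s+1$, the estimates (12), (14), (15), (17) and (18) give, near $p$,

$$c(r_n^\kappa+d_n^j)\le\Psi_n\le C\rho_n,\qquad\mathcal D\Psi_n\le-c\lambda_nd_n^j-\tfrac12r_n^{s+1}+C\lambda_n^\kappa.$$

Let $\tau:=\inf\{n:\rho_n>\bar\rho\}$. We may assume that $\rho_1\le\bar\rho$, since otherwise the claim is trivial for large $C$. As $\rho_{n+1}\le C\rho_n$, the bounds on $\Psi_n$ hold at $n=\tau$ as well, provided $\bar\rho$ is small.

The sequence $\Psi_n+C\sum_{k\ge n}\lambda_k^\kappa$, stopped at $\tau$, is a nonnegative supermartingale. It is at least $c$ at time $\tau$, so

$$\mathbb P(\tau<+\infty)\le C\Big(\rho_1+\sum_n\lambda_n^\kappa\Big).$$

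Almost surely on $\{\tau=+\infty\}$, the sequence $\Psi_n$ converges and $\sum_n(\lambda_nd_n^j+r_n^{s+1})<+\infty$. Hence $r_n\to0$ and $\liminf_nd_n=0$. The limit of $\Psi_n$ is therefore zero, and $x_n\to p$.

(ii) Fix $n_0$, and let $\tau:=\inf\{n\ge n_0:\rho_n>\bar\rho\}$. If $x_n\to p$, then $\rho_n\to0$. It therefore suffices to show, for every $n_0$, that $\tau<+\infty$ almost surely. We condition on a state with $\rho_{n_0}\le\bar\rho$.

If $\kappa<1$, then (9) with $s=1$ gives $\mathbb E\sum_{n_0\le n<\tau}\lambda_n\le C$, and the claim follows.

Let $\kappa>1$, and set

$$Q_n:=|w_n|_*^\kappa-K_1\lambda_nV_{\kappa-1}(\zeta_n)-K_2\lambda_n^\kappa.$$

For large $K_1$, the estimates (12) and (18) give

$$\mathcal DQ_n\ge\lambda_nr_n^{\kappa-1}-C\lambda_n^\kappa-C\rho_nr_n^\kappa,$$

with $C$ independent of $K_2$. If $Q_n>0$, then $r_n\ge cK_2^{1/\kappa}\lambda_n$. For large $K_2$, the positive part of $Q_n$ thus satisfies

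$$\mathcal D[Q_n]_+\ge\lambda_n^\kappa\mathbf 1_{\{Q_n>0\}}-C\rho_nr_n^\kappa.$$

Let $B_n$ be the event that $Q_n>0$ or $\|\theta_n\|\ge\lambda_n$. By (15) and (17),

$$\mathcal D\Big([Q_n]_+-\frac{\|\theta_n\|^\kappa}{1-\alpha}-\hat Z_n\Big)\ge\lambda_n^\kappa\mathbf 1_{B_n}$$

near $p$. The sequence in parentheses is bounded up to time $\tau$. Hence

$$\mathbb E\sum_{n_0\le n<\tau}\lambda_n^\kappa\mathbf 1_{B_n}<+\infty.\tag{19}$$

It remains to show that the events $B_n$ occur often. Suppose that $n<\tau$ and that $B_n$ fails. Then $v:=(w_n,\lambda_n)$ satisfies $\|v\|\ge cr_n$ and $\|\theta_n\|\le\|v\|$. Given $R$, Lemma 6(ii) with any exponent larger than $\kappa$ provides an integer $k_0$, independent of $v$, such that some product of $k\le k_0$ operators $\tilde A_i$ stretches $v$ by a factor of at least $R$.

Suppose that the next $k$ indices form this product and that $\tau>n+k$. By (6), $u_{n+k}$ differs from its linear prediction by at most $C_{k_0}\bar\rho\,r_n$. This is at most $\|v\|$ if $\bar\rho$ is small. Therefore

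$$\|w_{n+k}\|\ge(R-2)\|v\|,\qquad\|\theta_{n+k}\|\le2\|v\|,\qquad\lambda_{n+k}\le\|v\|.$$

For $R$ large in terms of $K_1$ and $K_2$, this forces $Q_{n+k}>0$.

Thus, from every time $n<\tau$, with conditional probability at least $m^{-k_0}$, either $\tau\le n+k_0$, or $B_{n+k}$ occurs before $\tau$ for some $0\le k\le k_0$. Multiply by $\lambda_n^\kappa$ and sum over $n$. The ratios $\lambda_n/\lambda_{n+k_0}$ are bounded, so (19) gives

$$\mathbb E\sum_{n_0\le n<\tau}\lambda_n^\kappa<+\infty.$$

Since the full series diverges, $\tau<+\infty$ almost surely. ■

For linear constraints the conclusion is global.

**Corollary 11** *In addition to the hypotheses of Theorem 10, suppose that the $g_i$ are convex quadratic functions and that $f$ is strongly convex with Lipschitz continuous gradient. Then, for all $x_0,x_1\in\mathbb R^d$, the probability that $x_n$ converges to the solution $p$ of (1) is one if (3) holds, and zero otherwise.*

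**Proof.** Only the case in which (3) holds needs a proof. Then $\kappa>1$. Since $M$ is affine,

$$Y_{n+1}=Y_n-\frac{\lambda_n}{1-\alpha}P_p\nabla f(x_n).$$

For large $n$ we therefore have, globally,

$$d_{n+1}\le(1-c\lambda_n)d_n+C\lambda_n\|\zeta_n\|,\qquad\zeta_{n+1}=(A_{i_n}w_n,\alpha\theta_n)+O\big(\lambda_n(1+d_n+\|\zeta_n\|)\big).$$

The function $V_1$ is a norm. By (11), the numbers $a_n:=\mathbb EV_1(\zeta_n)$ and $b_n:=\mathbb Ed_n$ eventually satisfy

$$a_{n+1}\le(1-c)a_n+C\lambda_n(1+b_n),\qquad b_{n+1}\le(1-c\lambda_n)b_n+C\lambda_na_n.$$

For large $K_1$, the sequence $h_n:=b_n+K_1\lambda_na_n$ then eventually satisfies $h_{n+1}\le(1-c\lambda_n)h_n+C\lambda_n^2$. Hence $b_n\to0$, then $a_n\to0$, and so $\mathbb E\|x_n-p\|\to0$. Apply Theorem 10(i) to the algorithm restarted at time $n$, take expectations, and let $n\to+\infty$. ■

**Remark 12** (i) The schedules of [7, Remark 12] have $\beta_n\asymp n^q$. For $q\in(0,1]$, condition (3) reads $q\kappa>1$. Under the hypotheses of Theorem 10, the whole range $q\in(\frac12,1)$ of [7] survives sampling exactly when $\kappa\ge2$. If $1<\kappa<2$, the solution is unstable in mean square, but it is still attracting for $q>1/\kappa$. If $\kappa<1$, no admissible schedule converges to it.

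(ii) A slightly stronger condition than (3) is sufficient without genericity, and also covers $\kappa=+\infty$. Let $p$ be a nondegenerate local solution with $\Lambda(s)<0$ and $\sum_n\beta_n^{-s}<+\infty$. Then Theorem 10(i) holds with $s$ in place of $\kappa$. The proof is the same, with $\Psi_n:=V_s(\zeta_n)+\lambda_n^s+U_n^j$ and $\ell=s+1$.

## 3 Constant penalty parameters: the edge of stability

In this section $\lambda_n=\lambda$ and $\beta_n=\gamma/\lambda$, where $\gamma$ is fixed and $\lambda\to0$. We put $t_n:=(n-1)\lambda$.

The special role of the first moment has a simple heuristic explanation. The outer objective perturbs each step by an amount of order $\lambda$. The random products amplify such a perturbation to order one with probability about $\lambda^\kappa$. Moving a unit distance along $M$ takes about $\lambda^{-1}$ steps, so the two effects balance at $\kappa=1$. The following lemma gives a rigorous form of this dichotomy.

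**Lemma 13** *Let $\mathcal K\subseteq M$ be compact and $\bar t>0$. Let $\tau_{\mathcal K}$ be the first $n$ for which $Y_n$ is undefined or outside $\mathcal K$, and put*

$$\Sigma:=\sum_{n<\tau_{\mathcal K},\ t_n\le\bar t}r_n^2.$$

*The following statements hold uniformly in the starting points.*

*(i) If $\Lambda_y(1)<0$ on $\mathcal K$, then $\Sigma\to0$ in probability as $r_1\to0$.*

*(ii) If every $y\in\mathcal K$ is generic and satisfies $\Lambda_y(1)>0$, then, for every $R>0$,*

$$\mathbb P(t_{\tau_{\mathcal K}}>\bar t,\ \Sigma\le R)\to0\qquad\text{as }\lambda\to0.$$

**Proof.** For each $y\in\mathcal K$ choose an exponent $s$. In case (i), take $s\in(1,2)$ with $\Lambda_y(s)<0$. In case (ii), take $s\in(0,1)$ with $\Lambda_y(s)>0$.

By compactness there are $\eta>0$ and finitely many points of $\mathcal K$ with the following property. If $Y_1\in\mathcal K$, then Lemmas 5 and 7, at one of these points, apply to all steps before

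$$\sigma:=\inf\{n:r_n>\eta\text{ or }\|Y_n-Y_1\|>\eta\}.$$

By (5) there are $t',\eta'>0$ such that

$$t_\sigma\le t'\quad\Longrightarrow\quad\sum_{n\le\sigma}r_n^2>\eta'.\tag{20}$$

(i) Let $k$ be the last index with $t_k\le t'$. By (8) and $r_{n+1}\le Cr_n$, for $r_1\le\eta$ we have

$$\mathbb E\sum_{n\le\min\{\sigma,k\}}r_n^2\le C(r_1^s+\lambda^{s-1}).$$

Since $\lambda\le r_1$, the right-hand side tends to zero. In view of (20), $\sum_{n\le k}r_n^2\to0$ in probability. In particular $r_k\to0$ in probability. By the Markov property we can repeat the argument from time $k$ if $Y_k\in\mathcal K$. A bounded number of repetitions covers $[0,\bar t\,]$.

(ii) By (9), $\lambda^s\,\mathbb E(\sigma-1)\le C$. Since $s<1$, we obtain $t_\sigma\to0$ in probability. Divide $[0,\bar t\,]$ into a fixed number, larger than $R/\eta'$, of equal intervals. For each interval, (20) and the Markov property show that, with probability tending to one, either $Y_n\notin\mathcal K$ at its beginning or the sum of $r_n^2$ over it exceeds $\eta'$. This proves (ii). ■

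Let $X:[0,t_*]\to M$, with $t_*>0$, solve the constrained gradient flow $\dot X=F(X)$. We start the algorithm at $x_0=x_1=X(0)$, and measure its largest spike by

$$D_\lambda(t):=\max_{n\ge1,\ t_n\le t}\operatorname{dist}(x_n,M).$$

From now on constants may also depend on $X$.

**Theorem 14** *Let Assumption 2(I) hold, and suppose that $\kappa(X(t))>1$ for $0\le t<t_*$.*

*(i) For every $\bar t<t_*$, we have $\max_{t_n\le\bar t}\|x_n-X(t_n)\|\to0$ in probability as $\lambda\to0$.*

*(ii) Suppose that $p:=X(t_*)$ is generic and that $\kappa(p)=1$. Suppose also that $y\mapsto\Lambda_y(1)$ is differentiable at $p$, with gradient $\nu\in T_p$ satisfying $\langle\nu,F(p)\rangle>0$. Then there are $c,C>0$ such that, for all sufficiently small $\delta,\varepsilon>0$,*

$$\liminf_{\lambda\to0}\mathbb P\big(D_\lambda(t_*+\delta)>\varepsilon\big)\ge\max\Big\{1-\frac{C\varepsilon^2}\delta,\ c\min\Big\{1,\frac{\sqrt\delta}\varepsilon\Big\}\Big\}.$$

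*(iii) Suppose, in addition to the hypotheses of (ii), that*

$$\nabla^3g_i(p)[\nu,z,z]>0\qquad\text{for all }i\text{ and all }z\in N_p\setminus\{0\}.\tag{21}$$

*Then, for all sufficiently small $\delta,\varepsilon>0$,*

$$\limsup_{\lambda\to0}\mathbb P\big(D_\lambda(t_*+\delta)>\varepsilon\big)\le\frac{C\sqrt\delta}\varepsilon.$$

**Proof.** Extend $X$ slightly beyond $t_*$. As long as $r_n$ is small and $Y_n$ stays close to this curve, (5) and Gronwall's inequality give

$$\|Y_n-X(t_n)\|\le C\sum_{k<n}r_k^2.\tag{22}$$

In the same region,

$$\|x_{n+1}-x_n\|\le\alpha\|x_n-x_{n-1}\|+C(\operatorname{dist}(x_n,M)+\lambda).$$

Hence

$$D_\lambda(t_n)\le\max_{k\le n}r_k\le C(D_\lambda(t_n)+\lambda).\tag{23}$$

(i) By upper semicontinuity, $\Lambda_y(1)<0$ on a compact neighborhood $\mathcal K$ of $X([0,\bar t\,])$ in $M$. Lemma 13(i) and (22) show that, with probability tending to one, $Y_n$ stays in $\mathcal K$ up to time $\bar t$. They also show that $\sum_{t_n\le\bar t}r_n^2\to0$ in probability. Since $\|x_n-Y_n\|\le Cr_n$, the claim follows from (22).

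For the remaining parts, let $n_0$ be the first index with $t_{n_0}\ge t_*-\delta$, and put

$$\Sigma_n:=\sum_{n_0\le k<n}r_k^2.$$

The symbol $o(1)$ refers to $\lambda\to0$ with all other parameters fixed. By the proof of (i), we may condition on a past for which $\sum_{k\le n_0}r_k^2=o(1)$.

Fix a small constant $\rho'\le\bar\rho/2$, and let $\delta$ and $\varepsilon$ be small compared with $\rho'$. While the iterates are near $p$ and $t_n\le t_*+2\delta$, relation (22) gives

$$d_n\le C(\delta+\Sigma_n).\tag{24}$$

We use Lemma 8 with $\kappa=1$ and $s=\frac12$, and the function $W_2$ from Lemma 7. By (23), it suffices to study the spikes of $r_n$.

(ii) *Step 1: spikes of size comparable to $\sqrt\delta$ are likely.* By transversality there is $b>0$ such that, for small $\delta$, all points of the compact set

$$\mathcal K:=\{y\in M:\|y-X(t)\|\le b\delta\text{ for some }t\in[t_*+\delta/2,t_*+\delta]\}$$

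are generic and satisfy $\Lambda_y(1)>0$. For a small $a>0$, let $\sigma$ be the first $n\ge n_0$ at which one of the following occurs:

$$r_n>a,\qquad\|Y_n-X(t_n)\|>b\delta,\qquad t_{n+1}>t_*+\delta.$$

By (9) with $s=2$, we have $\mathbb E\Sigma_\sigma\le Ca^2$. By (22) and Markov's inequality, the second alternative has probability at most $Ca^2/\delta$.

Apply Lemma 13(ii) from time $t_*+\delta/2$, with $\bar t=\delta/4$. It shows that the third alternative has probability at most $\mathbb P(\Sigma_\sigma>R)+o(1)$ for every $R$. This probability is therefore $o(1)$. Consequently,

$$\mathbb P\big(r_\sigma>a\text{ and }d_n\le C\delta\text{ for }n_0\le n\le\sigma\big)\ge1-Ca^2/\delta-o(1).\tag{25}$$

Taking for $a$ a large multiple of $\varepsilon$ proves the first lower bound.

*Step 2: such a spike may keep growing.* Now take $a:=c\sqrt\delta$, with $c$ so small that the probability in (25) is at least $\frac12$. This settles the case $\varepsilon\le a$. Let $\varepsilon>a$, and condition on a past up to time $\sigma$ in the event (25).

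By (6), $\|\theta_{n+1}\|\le\alpha\|\theta_n\|+C\lambda+C\rho_nr_n$. Thus $\|\theta_\sigma\|\le C(\delta+a)a+o(1)$, and so $|w_\sigma|_*\ge ca$. By (13), the sequence $S_n:=|w_n|_*-Z_n$ satisfies

$$S_\sigma\ge ca,\qquad S_n\le Cr_n.$$

Let $a'$ be a small multiple of $a$, and let $\tau$ be the first $n\ge\sigma$ at which one of the following occurs:

$$r_n<a',\qquad r_n>\varepsilon,\qquad d_n>\rho',\qquad t_{n+1}>t_*+2\delta.$$

For $\sigma\le n<\tau$ and small $\lambda$, the estimates (12) and (13) give

$$\mathcal DS_n\ge\rho_nr_n^{1/2}-C\rho_nr_n-C\lambda^{1/2}\ge0.$$

Hence $\mu:=\mathbb Er_\tau\ge ca$, with $c$ independent of $a'$. Since $r_\tau\le C\varepsilon$, inequality (9) with $s=2$ yields

$$\mathbb E(\Sigma_\tau-\Sigma_\sigma)\le C(\mathbb Er_\tau^2+a^2)\le C\varepsilon\mu.$$

By (5), $d_\tau\le C(\delta+\Sigma_\tau-\Sigma_\sigma)$, so $\mathbb P(d_\tau>\rho')\le C\varepsilon\mu$. Moreover $\mathbb E(\tau-\sigma)\le C/a'^2$, so the fourth alternative has probability $o(1)$. Splitting the expectation of $r_\tau$ according to the four alternatives gives

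$$\mu\le a'+C\varepsilon\,\mathbb P(r_\tau>\varepsilon)+C\varepsilon^2\mu+o(1).$$

We choose $a'\le\mu/4$ and conclude that $\mathbb P(r_\tau>\varepsilon)\ge ca/\varepsilon$. Replacing $\delta$ by $\delta/2$ and using (23) proves the second lower bound.

(iii) We may assume that $\sqrt\delta/\varepsilon$ is small. By (4) and (21), there is $c_1>0$ such that, near $p$,

$$\langle\nu,Y_{n+1}-Y_n\rangle\le C\lambda-2c_1\|z_n\|^2+C\|\theta_n\|^2+C\rho_nr_n^2.$$

By (6), for large $K_1$ the sequence

$$\psi_n:=\langle\nu,Y_n-p\rangle+c_1\|z_n'\|^2+K_1\|\theta_n\|^2$$

therefore satisfies $\psi_{n+1}-\psi_n\le C\lambda-cr_n^2$ near $p$, for every value of $i_n$.

Let $\tau$ now be the first $n\ge n_0$ at which $r_n>\varepsilon$, $d_n>\rho'$ or $t_{n+1}>t_*+\delta$. For $n_0\le n\le\tau$ we obtain $\langle\nu,Y_n-p\rangle\le C\delta-c\Sigma_n$. In view of (24), for a small constant $\eta>0$ the function $\chi(y):=\langle\nu,y-p\rangle+\eta\|y-p\|$ satisfies

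$$\chi(Y_n)\le C\delta-c\Sigma_n.$$

By differentiability, we may take $\rho'$ so small that $\Lambda_y(1)\le\chi(y)$ whenever $\|y-p\|\le\rho'$. Hence there is a constant $R$ such that $n<\tau$ and $\Sigma_n\ge R\delta$ imply

$$Y_n\in\mathcal K':=\{y\in M:\|y-p\|\le\rho',\ \chi(y)\le-\delta\}.$$

The set $\mathcal K'$ is compact, and $\Lambda_y(1)<0$ on it.

For $a'>0$ define

$$\sigma:=\min\big\{\tau,\inf\{n:\Sigma_n\ge R\delta\}\big\},\qquad\sigma':=\min\big\{\tau,\inf\{n\ge\sigma:r_n<a'\}\big\}.$$

Since $r_{n+1}\le Cr_n$, we have $r_\sigma\le C\sqrt\delta$ and $\Sigma_\sigma\le C\delta$.

The sequence $\Psi_n:=|w_n|_*+\|\theta_n\|+\lambda+Z_n$ satisfies $\Psi_n\ge cr_n$ and $\Psi_\sigma\le C\sqrt\delta$. For $\sigma\le n<\sigma'$ and small $\lambda$, relations (6), (12) and (13) give $\mathcal D\Psi_n\le-\frac12r_n^{3/2}$. Therefore

$$\mathbb Er_{\sigma'}+\mathbb E\Sigma_{\sigma'}\le C\sqrt\delta,\tag{26}$$

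with $C$ independent of $a'$.

Apply Lemma 13(i) to $\mathcal K'$ from time $\sigma'$. If $a'$ is small enough in terms of $\delta$, then $\Sigma_\tau-\Sigma_{\sigma'}\le\delta$ with probability at least $1-\delta$. In that case

$$r_\tau\le\max\{r_{\sigma'},C\sqrt\delta\},\qquad d_\tau\le C(\delta+\Sigma_{\sigma'}).$$

By (26) and Markov's inequality,

$$\mathbb P(r_\tau>\varepsilon\text{ or }d_\tau>\rho')\le C\sqrt\delta/\varepsilon.$$

Outside this event, $D_\lambda(t_*+\delta)\le\varepsilon$. ■

**Remark 15** Under the hypotheses of Theorem 14(ii), $D_\lambda(t_*+\delta)$ does not tend to zero in probability along any sequence $\lambda\to0$. The iterates thus have no uniform limit in $M$ on any interval $[0,t_*+\delta]$.

Condition (21) says that every sample pushes the iterates back towards the stable side. Since $g$ is comparable to $\operatorname{dist}^2(\cdot,M)$ near $p$, parts (ii) and (iii) show that a spike of $g$ above a small height $h\ge\delta$ then has probability of order $\sqrt{\delta/h}$. The exponent $\frac12$ does not depend on the dimension, the samples or the inertial parameter.

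We do not identify the limiting law of the iterates after $t_*$, and Theorem 10 leaves the case $\kappa(p)=1$ open. Piecewise quadratic penalties, such as the one used for support vector machines in [7], are not covered by Assumption 2.

## 4 Example: a convex problem with two samples

The following example separates the different notions of stability. Take $\alpha=0$ and $\gamma=1$. For $(y,z)\in\mathbb R^2$ with $y>\frac12$, let

$$g_1(y,z)=\frac{z^2}{2y},\qquad g_2(y,z)=\frac{5z^2}{2y},\qquad f(y,z)=\frac12(y-\bar y)^2+\frac12(z-1)^2.$$

These functions are convex on that half-plane. We extend them to $\mathbb R^2$ by continuing $1/y$ as a smooth positive function. Then $M=\mathbb R\times\{0\}$, every point of $M$ is generic, and $(\bar y,0)$ is a nondegenerate solution of (1). For $y>\frac12$,

$$\Lambda_{(y,0)}(s)=\log\frac{|1-1/y|^s+|1-5/y|^s}2.$$

In particular, $\Lambda_{(y,0)}(1)=\log(2/y)$ for $1\le y\le5$. Table 1 lists the regions of linear stability.

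| Notion of stability | Stable region |
|---|---|
| Mean square | $y>13/6$ |
| First moment | $y>2$ |
| Full gradient iteration | $y>3/2$ |
| Almost sure | $y>5/6$ |

Table 1: Linear stability of the points $(y,0)$ with $y>\frac12$.

Let $2<\bar y<13/6$. The solution is unstable in mean square, and its index $\kappa\in(1,2)$ solves

$$(1-1/\bar y)^\kappa+(5/\bar y-1)^\kappa=2.$$

By Theorem 10, an admissible schedule with $\beta_n\asymp n^q$ gives local convergence exactly when $q>1/\kappa$.

Now let $3/2<\bar y<2$. The solution is linearly stable both for the full gradient iteration and in the almost sure sense. However, $0<\kappa<1$, so Algorithm 1 converges to it with probability zero for every admissible schedule with $\beta_n\to+\infty$.

For the same $\bar y$, consider a constant penalty parameter and the starting point $(4,0)$. The flow reaches $p=(2,0)$ at the time $t_*=\log\frac{4-\bar y}{2-\bar y}$. At this point $\kappa(p)=1$, $\nu=(-\frac12,0)$ and $F(p)=(\bar y-2,0)$, so the crossing is transversal. Both curvatures $1/y$ and $5/y$ have positive derivative in the direction $\nu$, so (21) holds. By Theorem 14, the iterates pass $y=13/6$ unaffected in the limit. After they reach $y=2$, a spike larger than $\varepsilon$ occurs within time $\delta$ with probability of exact order $\min\{1,\sqrt\delta/\varepsilon\}$.
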